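# Failure of Maximum Likelihood in the Sparse Graph Alignment Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph alignment is usually posed as a quadratic assignment problem (QAP), whose solution is the maximum likelihood estimator in the correlated Erdős–Rényi model. With constant mean degree $\lambda$ and correlation $s$, partial recovery is feasible exactly when $\lambda s>1$. We prove that the QAP misses this threshold for every $s<1$: in a window above it, every optimal or nearly optimal solution has vanishing overlap with the truth. We determine the width of the window up to absolute constants, and show that it is asymptotic to $\frac53\lambda e^{-2\lambda}$ at large degree. For $s\ge 0.9$, a polynomial-time algorithm succeeds where the exact QAP solution fails. Among Gibbs measures of the QAP objective, only the Bayes temperature reaches the threshold. With heterogeneous degrees, the QAP can fail arbitrarily far above the threshold, under arbitrarily small noise. The proof weighs the cycles gained by following the true alignment against the pendant trees that it breaks.

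## 1. Introduction

To align two graphs $G,H$ on $[n]$ is to find a bijection under which they look alike. The standard formulation is the quadratic assignment problem
$$Q^*:=\max_{\pi\in\mathcal S_n}Q(\pi),\qquad Q(\pi):=\#\{uv\in E(G):\pi(u)\pi(v)\in E(H)\}.\tag{1}$$
Many algorithms are designed as tractable substitutes for (1). The usual justification is that its solution is statistically optimal, as is known for exact recovery, for dense graphs and for Gaussian weights [CK17, WXY22]. We show that this justification breaks down when the mean degree is bounded.

**Correlated Erdős–Rényi model.** Fix $\lambda>0$ and $s\in(0,1)$. Independently, each pair of vertices is a two-colored edge with probability $\lambda s/n$, a blue edge with probability $\lambda(1-s)/n$, a red edge with the same probability, and a non-edge otherwise. The blue and two-colored edges form $G$. The red and two-colored edges, relabeled by a uniform permutation $\pi^*$, form $H$.

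The posterior of $\pi^*$ is proportional to $e^{\beta Q(\pi)}$ with $\beta=\log n+O(1)$ [GML21]. So the maximizers of (1) are both the maximum likelihood and the maximum a posteriori estimators.

**Partial alignment by quadratic assignment.** An *estimator* $\hat\pi$ is a possibly randomized function of $(G,H)$. Its *overlap* is $\#\{v:\hat\pi(v)=\pi^*(v)\}$. A random permutation is *near-optimal* if $Q(\pi)\ge Q^*-o(n)$ with high probability (w.h.p.). We say that:

- the QAP *fails* if every near-optimal estimator has overlap $o(n)$ w.h.p.;
- the QAP *succeeds* if, for some $\alpha>0$, every near-optimal estimator has overlap at least $\alpha n$ w.h.p.

Both notions cover exact maximizers under any tie-breaking rule.

**Known results at constant mean degree.** Ganassali, Massoulié and Lelarge [GML21] proved that every estimator has overlap $o(n)$ when $\lambda s\le1$. (They average the overlap over relabelings, which does not change its expectation.) They conjectured that a linear overlap is attainable when $\lambda s>1$. Ding and Du [DD23] proved this with an estimator based on dense subgraphs. For the QAP itself, [WXY22] obtained partial recovery when $\lambda s>4$. This leaves open whether the QAP reaches the threshold.

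**Main results.** Let $\varepsilon_-(s)$ be the supremum of the $\varepsilon$ such that the QAP fails whenever $\lambda s\le1+\varepsilon$. Let $\varepsilon_+(s)$ be the infimum of the $\varepsilon$ such that it succeeds whenever $\lambda s>1+\varepsilon$.

**Theorem 1.** *Put $w(s):=\sqrt{1-s}\;s^{-1}e^{-2/s}$.*

*(i) There are absolute constants $c_1,c_2>0$ such that, for all $s\in(0,1)$,*
$$c_1w(s)\le\varepsilon_-(s)\le\varepsilon_+(s)\le\min\{1,c_2w(s)\}.$$

*(ii) As $s\to0$, both $\varepsilon_-(s)$ and $\varepsilon_+(s)$ equal $\left(\tfrac53+o(1)\right)s^{-1}e^{-2/s}$.*

*(iii) For $s$ close to $1$, $\;0.85\sqrt{1-s}\le\varepsilon_-(s)\le\varepsilon_+(s)\le1.75\sqrt{1-s}$.*

At mean degree $1+\eta$, recovery thus tolerates noise $1-s$ of order $\eta$, while the QAP tolerates only order $\eta^2$. Efficient algorithms do better.

**Corollary 2.** *For every $s\in[0.9,1)$ there is an interval of values of $\lambda$ in which the QAP fails and a polynomial-time algorithm achieves partial recovery.*

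The QAP is the zero-temperature member of a family of estimators, and only one temperature is right.

**Theorem 3.** *Sample $\hat\pi$ with probability proportional to $e^{\beta_nQ(\pi)}$, where $\beta_n\geq 0$ and $\beta_n/\log n\to b\in[0,\infty]$.*

*(i) If $b=1$, then $\hat\pi$ has linear overlap w.h.p. whenever $\lambda s>1$.*

*(ii) If $b\ne1$, there is $\delta=\delta(b,s)>0$ such that $\hat\pi$ has overlap $o(n)$ w.h.p. whenever $\lambda s<1+\delta$.*

The window in Theorem 1 is bounded, but this is a feature of homogeneous degrees. In the *two-class model* with parameters $(d,L,s)$, a uniformly chosen set of $\lfloor n/L^2\rfloor$ vertices are *hubs*. The parameter $\lambda$ is replaced by $dL^2$ for two hubs, by $L$ for a hub and a non-hub, and by $0$ for two non-hubs. The hubs alone then form a correlated Erdős–Rényi pair of mean degree $d$.

**Theorem 4.** *For every $s<1$, every $d>1/s$ and all large $L$, partial recovery is feasible in the two-class model, but the QAP fails.*

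The proofs also identify a repair. If one adds to $Q(\pi)$ the number of tree components of the common subgraph, the maximizer succeeds whenever $\lambda s>1$ (Remark 8).

In all our statements, $n\to\infty$ is taken first. We do not prove that $\varepsilon_-(s)=\varepsilon_+(s)$ for fixed $s$.

**Further related work.** Du [Du25] and Vassaux [Vas26] describe the recoverable vertices through balanced loads. For independent graphs, $Q^*$ was computed in [DDG22] for a range of polynomial degrees, and in [For26] for constant degree. Two of our tools, Lemmas 5 and 6, are versions of results in [Vas26] and [For26]; we include short proofs. The constant $5/3$ uses Lelarge's theorem on orientations of locally tree-like graphs [Lel12]. Theorem 3 uses the device of permuting isomorphic tree components from [GML21]. The loss of order on cooling below the Bayes temperature is called re-entrance in the spin glass literature [Nis01].

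## 2. Reduction and global intuition

### 2.1 Some definitions

Write $\mu=\lambda s=1+\varepsilon$ and $\nu=\lambda(1-s)$. Let $c(\mu)$ be the largest root of $1-c=e^{-\mu c}$. We abbreviate
$$c=c(\mu),\qquad\theta=\mu c,\qquad\mu_*=\mu(1-c).$$
As $\varepsilon\downarrow0$, we have $c\sim\theta\sim2\varepsilon$ and $1-\mu_*\sim\varepsilon$. Error terms $o(n)$ are meant in probability.

**Graphs.** For a graph $X$, let $|X|$, $e(X)$ and $t(X)$ count its vertices, its edges and its tree components, isolated vertices included. Its *excess* is
$$x(X):=e(X)-|X|+t(X)=\max_S\big(e(X[S])-|S|\big).$$
The maximum is attained at the 2-core, which we call the *core*.

In the analysis we undo the relabeling, so that $\pi^*=\mathrm{id}$. Put $I=G\cap H$ and $U=G\cup H$. For a permutation $\pi$, let $F=F_\pi$ be its set of fixed points. Let $J=J_\pi$ be the spanning subgraph of $G$ formed by the edges counted in (1). Then $J[F]=I[F]$ and
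$$Q(\pi)=n+x(J)-t(J),\qquad t(J)\ge t(G).\tag{2}$$
Set $Q_0:=n-t(G)$.

A random subgraph of $U$ is *shattered* if, for every $\delta>0$, there is $R$ such that w.h.p. at most $\delta n$ of its vertices lie in components larger than $R$. We use the following standard facts, valid in both models [JLR00, BJR07].

- Only $o(n)$ vertices of $U$ lie on cycles of bounded length. Hence any family of disjoint cycles has $o(n)$ members.
- For every $\delta>0$ there is $\delta'>0$ such that w.h.p. any $\delta'n$ vertices meet at most $\delta n$ edges. Hence a shattered subgraph is a forest up to $o(n)$ edges.
- The union of the tree components of $G$ is shattered, and $t(G)=t(H)+o(n)$.

**The limit tree.** In the Erdős–Rényi model, let $\mathcal T$ be the tree with root $o$ in which each vertex has independent $\mathrm{Poi}(\mu)$, $\mathrm{Poi}(\nu)$ and $\mathrm{Poi}(\nu)$ numbers of two-colored, blue and red children. Vertices carry independent uniform labels, used for random choices. On $\mathcal T$, the core of $I$, $G$ or $H$ is the union of its bi-infinite paths.

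The colored graph $U$ converges locally in probability to $\mathcal T$. The convergence holds jointly with the three cores and the giant component of $I$, since their limiting sizes agree with those on $\mathcal T$ [Pit90]. A *density* on $\mathcal T$ means an expected number per vertex, computed by mass transport [AS04].

Let $\mu>1$. Given that $o$ is in the core of $I$, its core component is a Galton–Watson tree with offspring law $\mathrm{Poi}(\theta)$, conditioned to be at least $2$ at the root and at least $1$ elsewhere. A non-root vertex has exactly one child with probability $\mu_*$.

The *side tree* of a core vertex is its component in $\mathcal T$ once its core edges are deleted. Given the core component, the side trees are independent. Each has the law of $\mathcal T$ conditioned on the $I$-component of the root being finite.

### 2.2 General intuition on the main result

The first lemma says that misaligned vertices contribute at most one edge each. It is a version of [Vas26, Lemma 2], and is proved in Appendix A.

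**Lemma 5.** *Uniformly over all $\pi$ and all $S\subseteq[n]$,*
$$e(J[S])\le e(I[S\cap F])+|S\setminus F|+o(n).$$
*In particular, $x(J)\le x(I[F])+o(n)$.*

The second says that this rate can be reached without any information. It appears in [For26], and is proved in Appendix B.

**Lemma 6.** *Let $X,Y\subseteq U$ have the same linear number of vertices and the same local limit in probability. Then some bijection maps $|X|-t(X)-o(n)$ edges of $X$ to edges of $Y$. In particular, $Q^*\ge Q_0-o(n)$.*

The value $Q_0$ is therefore the benchmark that the truth has to beat.

**Lemma 7.** *(i) If $Q^*\ge Q_0+\delta n$ w.h.p. for some $\delta>0$, the QAP succeeds.*

*(ii) Suppose $\pi$ is near-optimal and $I[F_\pi]$ is shattered. Then $Q^*=Q_0+o(n)$, and $\pi$ has $o(n)$ fixed points outside the tree components of $G$. If $\pi$ is an estimator, its overlap is $o(n)$.*

*Proof.* (i) By (2) and Lemma 5, a near-optimal $\pi$ has $x(I[F])\ge\delta n-o(n)$. A set spanning this many edges has linear size.

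(ii) Let $S$ be the union of the non-tree components of $G$. Lemma 5 gives $x(J)=o(n)$, and $t(J)\ge t(G)+t(J[S])$. Comparing (2) with Lemma 6 yields $Q^*=Q_0+o(n)$ and $t(J[S])=o(n)$. The other components of $J[S]$ contain disjoint cycles, so $J[S]$ has $j=o(n)$ components in total.

Suppose that $I[S\cap F]$ has $i$ components. Contracting them shows that
$$e(J[S])-e(I[S\cap F])\ge i+|S\setminus F|-j.$$
Lemma 5 gives $i=o(n)$. As $I[F]$ is shattered, $|S\cap F|=o(n)$.

Finally, the posterior is invariant under $\pi^*\mapsto\pi^*\circ\sigma$ for $\sigma\in\mathrm{Aut}(G)$. So an estimator matches, in expectation, at most one vertex correctly per orbit of $\mathrm{Aut}(G)$. There are $o(n)$ orbits outside $S$, because $G-S$ is shattered. ∎

**Remark 8.** The corrected objective $Q(\pi)+t(J_\pi)$ equals $n+x(J_\pi)$. By Lemma 5, its maximizers satisfy $x(I[F])\ge x(I)-o(n)$. They have linear overlap whenever $x(I)$ is linear, in particular when $\lambda s>1$. This estimator is close in spirit to those of [DD23, Du25, Vas26].

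Following the truth gains excess. Its price is that pendant trees can no longer be matched freely. For $v$ in the core of $I$, let $g(v)$ be the number of vertices other than $v$ in the tree of $G$ that hangs at $v$ from the core of $G$. Define $h(v)$ in the same way for $H$.

**Definition.** A vertex $v$ of the core of $I$ is a *blue trap* if it has degree $2$ in the core of $H$ and $g(v)>h(v)$. *Red traps* are defined symmetrically. A trap is *active* in $F$ if $F$ contains it and its two neighbors in the core of $I$. Let $a(F)$ be the number of active traps.

On $\mathcal T$, being a trap depends only on the side tree. Let $\rho$ be the probability that a core vertex of degree $2$ is a trap.

**Informal statement.** Each active trap costs half an edge. Near the threshold, the core is a cubic graph whose edges are paths of mean length $1/\varepsilon$. Such a path is free of traps with probability about $\varepsilon/(\varepsilon+\rho)$. At large degree, some part of the core is worth aligning exactly when this probability exceeds $5/11$. That means $\varepsilon>\frac56\rho$, where $\rho\approx2\lambda e^{-2\lambda}$.

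The next three statements make this precise.

**Proposition 9.** *For every $\delta>0$ there is $\varepsilon_0>0$ with the following property. If $0<\varepsilon\le\min\{\varepsilon_0,(\frac56-\delta)\rho\}$, then $I[F_\pi]$ is shattered for every near-optimal $\pi$. Hence the QAP fails, and*
$$Q^*/n\to c(\lambda)+\tfrac\lambda2(1-c(\lambda))^2.$$

This limit is that of $Q_0/n$, and is the same as for two independent graphs. By Lemma 7, even a permutation chosen with knowledge of $\pi^*$ cannot be both near-optimal and correct on a linear part of the giant component of $G$.

**Proposition 10.** *The QAP succeeds in each of the following cases:*

*(a) $\varepsilon>1$;*

*(b) $c^2>12\nu$;*

*(c) $\varepsilon\ge(\frac53+\delta)\lambda e^{-2\lambda}$, where $\delta>0$ and $\lambda\ge\lambda_0(\delta)$.*

**Lemma 11.** *For $\varepsilon>0$, we have $\rho\ge2e^{-\lambda}(1-\exp(-\nu e^{-\lambda}))$. Moreover, as $s\to1$, uniformly in $0<\varepsilon\le\sqrt{1-s}$,*
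$$\rho\ge2\left(\sqrt{\varepsilon^2+4\nu}-\sqrt{\varepsilon^2+2\nu}\right)-o(\sqrt\nu).$$

Lemma 11 is proved in Appendix B.

*Proof of Theorem 1.* For $\varepsilon\le0$, the QAP fails by [GML21].

(ii) Suppose $s\to0$ and $0<\varepsilon\le2w(s)$. Then $\lambda=1/s+o(1)$, and Lemma 11 gives $\rho\ge(2-o(1))s^{-1}e^{-2/s}$. Proposition 9 gives the lower bound. Proposition 10(c) gives the upper bound, since $\lambda e^{-2\lambda}\le s^{-1}e^{-2/s}$ for $\lambda\ge1/s$.

(iii) Let $s$ be close to $1$. If $0<\varepsilon\le0.85\sqrt{1-s}$, then $\varepsilon\le 0.85\sqrt\nu$ and Lemma 11 gives $\rho\ge1.04\sqrt\nu$. So $\varepsilon\le0.82\rho$, and Proposition 9 applies.

Now let $1.75\sqrt{1-s}\le\varepsilon\le1$. For $\varepsilon$ below a small constant, $c^2>12\nu$ because $c\sim2\varepsilon$ and $4\cdot1.75^2>12$. For larger $\varepsilon$, the same holds because $\nu\to0$. Proposition 10(a) and (b) conclude.

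(i) Proposition 10(a) gives $\varepsilon_+\le1$. By (ii) and (iii), it remains to treat $s$ in a compact subinterval of $(0,1)$. There $\rho$ is bounded below for $0<\varepsilon\le1$, so Proposition 9 bounds $\varepsilon_-$ below. ∎

## 3. Weighing traps against cycles, proof of Proposition 9

### 3.1 The cost of a trap

**Lemma 12.** *Uniformly in $\pi$, $\;t(J)\ge t(G)+\frac12a(F)-o(n)$.*

*Proof.* Let $v$ be an active blue trap with core neighbors $v',v''$, and let $T$ be the tree of $G$ hanging at $v$. Suppose that $T\subseteq J$. Then $\pi(T)$ is a connected subgraph of $H$ containing $v$. It avoids $v'$ and $v''$, which are fixed and lie outside $T$. So $\pi(T)$ lies in the tree of $H$ hanging at $v$, contradicting $g(v)>h(v)$.

Hence some edge of $T$ is missing from $J$, and $J$ has a tree component inside $T-v$. These components are distinct for distinct $v$, and lie outside the tree components of $G$. So $t(J)-t(G)$ is at least the number of active blue traps.

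The same argument for $\pi(J)\subseteq H$ shows that $t(J)-t(H)$ is at least the number of active red traps. Average the two bounds. ∎

### 3.2 Contracting the core

Call a core vertex of $I$ a *branch vertex* if its core degree is at least $3$. A *link* is a core path between branch vertices whose interior vertices have core degree $2$.

Suppose that each core vertex of degree $2$ is *marked* with probability $\hat\rho$, according to its side tree and its label. On $\mathcal T$, the numbers of marks on the links are independent, and a link has $j$ marks with probability $p(1-p)^j$, where
$$p=\frac{1-\mu_*}{1-\mu_*+\mu_*\hat\rho}.\qquad\text{For fixed }p,\quad\hat\rho\sim\frac{1-p}{p}\,\varepsilon\quad\text{as }\varepsilon\downarrow0.\tag{3}$$
The number of further links at the end of a link has generating function
$$\varphi(z)=\frac{e^{\theta z}-1-\theta z}{e^\theta-1-\theta}.$$
As $\varepsilon\downarrow0$, $\varphi$ and its derivatives converge to those of $z^2$.

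Fix $p<1/2$, and take $\varepsilon$ small enough that $p\varphi'(1)<1$. The branch vertices and unmarked links then form finite *clusters* on $\mathcal T$. Let $\Gamma$ be the graph whose vertices are the clusters and whose edges are the links with exactly one mark.

In the finite model, the union of the clusters is shattered, and $\Gamma$ has a linear number of vertices. The structures beyond distinct links of $\mathcal T$ are independent and identically distributed. So $\Gamma$ converges locally to a Galton–Watson tree with some root degree $D$ and offspring number $\hat D$. Mass transport shows that $\hat D+1$ is the size-biased version of $D$. Also $e(\Gamma)/|\Gamma|\to\mathbb E[D]/2$, since small vertex sets meet few edges.

**Theorem (Lelarge [Lel12, Theorem 3]; see also [LLM13]).** *For a sequence of graphs with such a limit, put $f(u)=\mathbb P(\mathrm{Bin}(\hat D,u)\ge2)$. Then*
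$$\frac1{|\Gamma|}\max_S\big(e(\Gamma[S])-2|S|\big)\to\max_{u=f(u)}\Big\{\tfrac12\mathbb E[D]u^2-2\,\mathbb P(\mathrm{Bin}(D,u)\ge3)\Big\}.\tag{4}$$

The cited theorem, applied to the incidence graph, computes how many edges can be assigned to an endpoint with at most two edges per vertex. By Hall's theorem, the number left over is the maximum on the left of (4).

The derivative of $2\mathbb P(\mathrm{Bin}(D,u)\ge3)$ is $\mathbb E[D]\,uf'(u)$. Integrating by parts, the expression in braces equals $\mathbb E[D]\Psi(u)$ at any fixed point of $f$, where
$$\Psi(u):=\int_0^u(f(z)-z)\,dz.$$

**Lemma 13.** *Fix $p\in(0,\frac12)$, and let $\varepsilon$ be small enough.*

*(i) If $p<\frac5{11}$, then $\Psi\le0$ on $[0,1]$.*

*(ii) If $p>\frac5{11}$, the largest fixed point $u_*$ of $f$ satisfies $\Psi(u_*)\ge\gamma$, for some $\gamma=\gamma(p)>0$.*

*Proof.* Put $r=p(1-p)$ and $q=1-2p$. Declare each one-mark link *live* independently with probability $u$. Follow a link away from a branch vertex, continuing through unmarked links only. Let $1-y$ be the probability of meeting no live link, and $y_1$ the probability of meeting exactly one. Then
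$$1-y=1-p-ru+p\varphi(1-y),\qquad y_1=ru+p\varphi'(1-y)y_1,$$
$$f(u)=1-\varphi(1-y)-\varphi'(1-y)y_1.$$
Write $f_0,\Psi_0$ for the functions obtained when $\varphi(z)=z^2$. The equations become
$$ru=y(q+py),\qquad f_0(u)=\frac{y^2}{q+2py}.$$
Since $r\,du=(q+2py)\,dy$, we get $\int_0^uf_0=y^3/(3r)$. Therefore
$$\Psi_0(u)=\frac{y^2}{6r^2}\Big[2p(11p-5)\,y-3(q-py)^2\Big].\tag{5}$$
As $\varepsilon\downarrow0$, the clusters stay uniformly subcritical, so $\hat D$ converges in law with bounded second moment. Hence $f\to f_0$ uniformly, and $f(u)\le Cu^2$ with $C=C(p)$.

(i) The bound $f(u)\le Cu^2$ gives $\Psi\le0$ on a fixed neighborhood of $0$. Elsewhere $\Psi_0$ is negative by (5), and uniform convergence applies.

(ii) At $y=q/p$ we have $u=2q^2/(pr)<1$ and $\Psi_0(u)>0$. The positive fixed points of $f_0$ solve the quadratic equation $ry=(q+py)(q+2py)$. The function $f_0(u)-u$ is negative near $0$, negative at $1$, and positive somewhere. So it has exactly two positive zeros and changes sign at both. The larger one maximizes $\Psi_0$, and $u_*$ converges to it. ∎

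### 3.3 Proof of Proposition 9

Choose $p<5/11$ with $p/(1-p)>\frac56-\delta$. For $\varepsilon_0$ small, the corresponding $\hat\rho$ in (3) satisfies $\kappa:=\hat\rho/\rho<1$. Given a near-optimal $\pi$, mark each trap with probability $\kappa$, independently of everything else. The number $a'$ of marked active traps is then $\kappa a(F)+o(n)$.

**Step 1: bounding the excess.** The core of $I[F]$ is a union of whole links, and of cycles that contribute nothing to the excess. Say it contains $m$ branch vertices of $I$, and $e_j$ links with $j$ marks. All traps on these links are active. So
$$x(I[F])-\tfrac12a'\le\sum_j\left(1-\tfrac j2\right)e_j-m\le e_0-m+\tfrac12e_1.$$
Let $S$ be the set of clusters that it meets. The clusters form a forest up to $o(n)$ edges, so $e_0-m\le-|S|+o(n)$. Also $e_1\le e(\Gamma[S])$. By (4) and Lemma 13(i),
$$x(I[F])\le\tfrac\kappa2a(F)+o(n).$$
With (2) and Lemmas 5 and 12, this gives
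$$Q(\pi)\le Q_0-\tfrac{1-\kappa}2a(F)+o(n).$$
Since $\pi$ is near-optimal, Lemma 6 forces $a(F)=o(n)$.

**Step 2: shattering.** Let $\mathcal R(v)$ be the set of vertices reachable from $v$ by $I$-paths that never use both core edges at a marked vertex. On $\mathcal T$ it is almost surely finite, because clusters, links and pendant trees are finite. So, given $\eta>0$, there is $R$ such that w.h.p. $|\mathcal R(v)|\le R$ for all but $\eta n$ vertices.

If the component of $v$ in $I[F]$ is not contained in $\mathcal R(v)$, then $\mathcal R(v)$ contains an active trap. Only $o(n)$ vertices are within distance $R$ of an active trap. Thus $I[F]$ is shattered, and Lemma 7(ii) concludes. ∎

## 4. Building alignments that beat the forest, proof of Proposition 10

By Lemma 7(i), it suffices to exceed $Q_0$ by a linear amount. In case (a) the identity does so, since $e(I)=\mu n/2+o(n)$ and $\mu>2$. Assume from now on that $0<\varepsilon\le1$.

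### 4.1 Keeping the giant component

Let $C$ be the giant component of $I$. Use the identity on $C$, and apply Lemma 6 to $G-C$ and $H-C$. These have the same limit by the symmetry between the colors. We get
$$Q^*\ge n+x(I)-t(G-C)-o(n).$$
Using $\mu c=-\log(1-c)$,
$$\frac{x(I)}n\to\mu c\left(1-\frac c2\right)-c=\sum_{k\ge3}\frac{k-2}{2k(k-1)}c^k\ge\frac{c^3}{12}.$$
A tree component of $G-C$ is either a component of $G$ or is joined to $C$ by a blue edge. Hence $t(G-C)\le t(G)+\nu cn+o(n)$, which proves (b).

Given $I$, the graph $G-C$ contains an Erdős–Rényi graph of mean degree $\nu/5$, because $c\le c(2)<4/5$. So $t(G-C)\le2e^{-\nu/5}n$ w.h.p. when $\lambda$ is large. As $c\ge\varepsilon/2$ and $\nu\ge\lambda-2$, this proves (c) when $\varepsilon\ge e^{-\lambda/100}$.

### 4.2 Keeping part of the core

It remains to treat the range
$$(\tfrac53+\delta)\lambda e^{-2\lambda}\le\varepsilon\le e^{-\lambda/100}.$$
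We work on $\mathcal T$. In Steps 1 to 4, $O(\cdot)$ and $o(\cdot)$ refer to $\lambda\to\infty$, uniformly in this range. All rules treat the two colors symmetrically, and choices are made with the labels.

**Step 1: the fixed set.** A core vertex of degree $2$ is a *simple blue trap* if $g=1$ and it has no $H$-child in its side tree. Simple red traps are defined symmetrically. Each type has probability at most
$$e^{-\mu_*-\nu}\,\nu e^{-\lambda}=(1+o(1))\lambda e^{-2\lambda}.$$
Choose $p\in(\frac5{11},\frac12)$ with $(1-p)/p>2/(\frac53+\delta)$. By (3), we can realize this $p$ by marking all simple traps and, independently, some other core vertices of degree $2$.

Take the clusters and links that form the 3-core of $\Gamma$. Prune each cluster to the subtree spanned by its points of attachment to these links. Let $K$ be the resulting subgraph of $I$. It has minimum degree at least $2$.

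Give each $v\in K$ the weight $\frac12\deg_K(v)-1-\frac12\mathbf 1_{v\text{ marked}}$. A cluster of degree $k$ in the 3-core, together with half of each of its $k$ links, has total weight
$$\tfrac k2-1-\tfrac k4=\tfrac12\left(\tfrac k2-2\right).$$
In the Galton–Watson limit of $\Gamma$, an edge belongs to the 3-core with probability $u_*^2$, and the root does so with probability $\mathbb P(\mathrm{Bin}(D,u_*)\ge3)$. The mean weight per cluster is therefore $\frac12\mathbb E[D]\Psi(u_*)$, which is $\Psi(u_*)$ per edge of $\Gamma$.

Links have density $(1+o(1))\theta^3/4=(2+o(1))\varepsilon^3$, and a fraction $p(1-p)$ of them are edges of $\Gamma$. By Lemma 13(ii), there is $\gamma'=\gamma'(\delta)>0$ such that
$$\mathbb E\big[(\tfrac12\deg_K(o)-1)\mathbf 1_{o\in K}\big]-\tfrac12\mathbb P(o\in K,\ o\text{ marked})\ge\gamma'\varepsilon^3.\tag{6}$$

**Step 2: absorbing pendant trees.** For each core vertex $v$, we choose isomorphic trees $A_v\subseteq G$ and $B_v\subseteq H$, rooted at $v$ and contained in its side tree. We use the following terms.

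- $v$ is *crowded* if its side tree contains another vertex of the core of $I$ at depth at most $4$.
- A vertex is *$H$-free* if none of its $H$-children has a finite $H$-subtree.
- A red child is *useful* if it is $H$-free and has an $H$-free red child. The terms *$G$-free* and *useful blue child* are defined symmetrically.
- $v$ is *rich* if it has at least two useful children of each color.

Let $P_G,P_H$ be the trees hanging at $v$, and put $m=g(v)+h(v)$. If $v$ is not crowded, apply these rules.

1. Suppose $(g,h)=(1,0)$ and $v$ has an $H$-free $H$-child $v'$ in its side tree. Take $A_v=P_G$, and let $B_v$ be the edge $vv'$. Treat $(g,h)=(0,1)$ symmetrically.
2. Suppose $m=2$ and $v$ is rich. Let $A_v$ be $P_G$ together with a blue copy of $P_H$. Let $B_v$ be $P_H$ together with a red copy of $P_G$. The copies use useful children and, if needed, their free children.

In every other case, take $A_v=B_v=\{v\}$.

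The trees $A_v$ are pairwise disjoint. Indeed, a nontrivial $A_v$ contains no other core vertex, and if it met $A_{v'}$, then $v'$ would lie in the side tree of $v$ at depth at most $4$. The same holds for the $B_v$.

Let $\ell(v)$ be the number of finite components of $G-A_v$ adjacent to $A_v$. It is $0$ when rule 1 or 2 applies, and at most $g(v)$ otherwise.

**Step 3: only simple traps matter.** We claim that
$$\mathbb E[\ell(o)\mathbf 1_{o\in K}]\le\tfrac12\mathbb P(o\in K,\ o\text{ marked})+o(\varepsilon^3).\tag{7}$$
By color symmetry, simple blue traps contribute at most the first term. Branch vertices with the same kind of side tree contribute $O(\varepsilon^3\lambda e^{-2\lambda})$.

The core has density $O(\varepsilon^2)$, so it suffices to show that all other side trees contribute $o(\varepsilon)$ to the mean of $\ell$. The law of a side tree has density at most $1/(1-c)\le2$ with respect to that of $\mathcal T$. We may therefore compute under the latter. There are four cases.

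*The case $m\ge3$.* If $m=j$, then $P_G\cup P_H$ is a rooted subtree with at most $j$ non-root vertices. The expected number of such subtrees, with a choice of the two parts, is $O(\lambda)^j$. Non-root vertices of $P_G$ have no further blue child, and those of $P_H$ have no further red child. This has probability $e^{-\nu j}$. Thus $\mathbb P(m=j)\le(C\lambda e^{-\lambda})^j$, and $\mathbb E[m\mathbf 1_{m\ge3}]=O(\lambda^3e^{-3\lambda})$.

*The case where $m\le2$ and the root is crowded.* The top vertex of a bi-infinite $I$-path has two two-colored children with infinite $I$-subtrees. Such a vertex exists at depth at most $4$ with probability $O(\lambda^4\varepsilon^2)$.

*The case where $m=2$ and the root is not rich.* Useful children contribute nothing to $m$, so their numbers are independent of $m$ by Poisson thinning. For each color, the number is Poisson with mean $(1-o(1))\lambda$. This case has probability $O(\lambda^2e^{-2\lambda}e^{-\lambda/2})$.

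*The case where $(g,h)=(1,0)$ and the root has $H$-children, none of them free.* The numbers of free and non-free $H$-children are independent Poisson variables, with means $\lambda-o(1)$ and $O(\lambda^2e^{-\lambda})$. Single out the child that is a leaf of $G$, using the Mecke formula. If it is blue, the contribution is $\lambda e^{-\lambda}\cdot O(e^{-\lambda})\cdot O(\lambda^2e^{-\lambda})$. If it is two-colored, the contribution is $\mu e^{-\lambda}\cdot O(e^{-\lambda})$.

Each of these bounds is $o(\varepsilon)$, which proves (7).

**Step 4: other new components.** Put $A=\bigcup_{v\in K}A_v$ and $B=\bigcup_{v\in K}B_v$. Let $Z$ be a finite component of $G-A$. If no $G$-edge leaves $Z$, it is a component of $G$. If exactly one does, it is counted by some $\ell(v)$ with $v\in K$.

Suppose that at least two $G$-edges leave $Z$. Each enters some $A_v$, and $v$ lies on a bi-infinite path of $K$, which avoids $Z$. So the subtree beyond each of these edges contains a bi-infinite $I$-path within distance $2$ of its root. For a copy of $\mathcal T$, this event has probability $\zeta=O(\lambda^2\varepsilon^2)$. By Cayley's formula, the density of such components is at most
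$$\sum_{k\ge1}\frac{k^{k-2}}{k!}\lambda^{k-1}e^{-\lambda k(1-\zeta)}\frac{(\lambda k\zeta)^2}2=O(\lambda^2\zeta^2e^{-\lambda})=o(\varepsilon^3).\tag{8}$$

**Step 5: back to the finite graph.** Fix $\lambda$ large. The rules defining $K$, $A_v$ and $B_v$ are measurable. So they agree with rules of finite radius outside an event of arbitrarily small probability. Apply those rules to $U$, discard invalid or overlapping trees, and let the radius grow slowly with $n$. This gives $K,A,B$ in the finite model that converge locally, jointly with $U$, to those above.

By color symmetry, $G-A$ and $H-B$ have the same limit. Use the identity on $K$, the isomorphisms $A_v\to B_v$, and Lemma 6 elsewhere. Then
$$Q^*\ge e(K)+(|A|-|K|)+\big(n-|A|-t(G-A)\big)-o(n).$$
Thus $Q^*-Q_0\ge e(K)-|K|-\big(t(G-A)-t(G)\big)-o(n)$. By (6), (7) and (8), this is at least $\frac12\gamma'\varepsilon^3n$ w.h.p. ∎

## 5. Other temperatures and heterogeneous degrees

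### 5.1 Proof of Theorem 3

By [GML21] we may assume $\varepsilon>0$. If $b=\infty$, then $n!=e^{o(\beta_nn)}$, so $\hat\pi$ is near-optimal and Theorem 1 applies. Let $b<\infty$, and put $Z=\sum_\pi e^{\beta_nQ(\pi)}$. Let $t_0(\pi)$ count the tree components of $J_\pi$ that contain no fixed point.

**Counting permutations.** At most $n^{k+o(n)}$ permutations have $t_0=k$. To see this, choose $F$ and $J$ in $e^{O(n)}$ ways. Then choose one image in each of the $k+o(n)$ components without fixed points. Each remaining image is an $H$-neighbor of an earlier one, and w.h.p. all degrees are at most $\log n$. Summing over the $O(n^2)$ values of $(Q,t_0)$, we get w.h.p.
$$bQ(\hat\pi)+t_0(\hat\pi)\ge\log_nZ-o(n).\tag{9}$$

In the other direction, $Q(\pi\circ\sigma)\ge Q(\pi)$ for every $\sigma\in\mathrm{Aut}(J_\pi)$. At least $t(J_\pi)-n/R$ tree components have size at most $R$, and they fall into boundedly many isomorphism classes. Permuting them within classes gives $n^{t(J_\pi)-n/R}e^{-O_R(n)}$ automorphisms. Hence
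$$\log_nZ\ge\max_\pi\big(bQ(\pi)+t(J_\pi)\big)-o(n).\tag{10}$$

**The case $b\le1$.** Apply Lemma 5 to the complement of the components counted by $t_0$. This gives $Q+t_0\le n+e(I[F])-|F|+o(n)$. Since also $t_0\le n-|F|$,
$$bQ+t_0\le n+b\,e(I[F])-|F|+o(n).\tag{11}$$
If $b=1$, take $\pi=\mathrm{id}$ in (10). With (9) and (11), the fixed set of $\hat\pi$ spans at least $x(I)-o(n)$ edges. This proves (i).

If $b<1$, choose $\eta>0$ with $b(1+\eta)<1$. By the usual first moment bound, there is $\alpha>0$ such that w.h.p. every set $S$ of at most $\alpha n$ vertices of $G(n,2/n)$ spans at most $(1+\eta)|S|$ edges. Take $\varepsilon\le1$ so small that $c<\alpha$. Splitting $F$ along the giant component of $I$ gives $e(I[F])\le(1+\eta)|F|+o(n)$. Now (9), (11) and $Z\ge n!$ force $|F|=o(n)$.

**The case $b>1$.** Fix an integer $k>2b/(b-1)$, and mark all traps. As $\varepsilon\downarrow0$ with $s$ fixed, $p\to0$ by Lemma 11. A link has fewer than $k$ traps with probability at most $kp$. So for small $\varepsilon$, these links form a shattered graph.

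The core of $I[F]$ contains at most $a(F)/k$ other links, and deleting one lowers the excess by at most $1$. With Lemma 5, $x(J)\le a(F)/k+o(n)$ for every permutation.

Lemma 6 and (10) give $\log_nZ\ge bQ_0+t(G)-o(n)$. By (9), (2) and Lemma 12, the sample $\hat\pi$ satisfies, up to $o(n)$,
$$\frac bk\,a(F)\ge b\,x(J)\ge(b-1)\big(t(J)-t(G)\big)\ge\frac{b-1}2\,a(F).$$
By the choice of $k$, all these quantities are $o(n)$, so $Q(\hat\pi)=Q_0+o(n)$. For small $\varepsilon$, Proposition 9 shows that $\hat\pi$ is near-optimal and has overlap $o(n)$. ∎

### 5.2 Proof of Theorem 4

Lemmas 5 to 7 hold in this model. As $ds>1$, the hubs give $I$ a linear excess, so recovery is feasible by Remark 8.

Call a non-hub of degree $1$ in $U$ a *leaf*. For a hub $v$, let $\ell_b(v)$ and $\ell_r(v)$ count its blue and red leaves, and let $i(v)$ count its $U$-neighbors that are not leaves. In the local limit these are independent Poisson variables. The first two have mean $(1+o(1))L(1-s)$ as $L\to\infty$. The third has mean at most $2d+4$.

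If $v$ is fixed, comparing its leaves in $G$ with its degree in $H$ shows that at least $\ell_b-\ell_r-i$ of these leaves are isolated in $J$. Every tree component of $G$ contains a component of $J$ other than such leaves. Arguing in the same way for $H$ and averaging,
$$t(J)\ge t(G)+\tfrac12\sum_{\text{hubs }v\in F}\big(|\ell_b(v)-\ell_r(v)|-i(v)\big)_+-o(n).$$
Let $Y$ be the set of hubs with $|\ell_b-\ell_r|\ge3i+2$. Each $v\in F\cap Y$ contributes at least $i(v)+1$ to the right side.

We claim that $I-Y$ is shattered when $L$ is large. In the limit tree, a hub leads on average to at most $2d+4$ further hubs, directly or through one non-hub. Along a given path, the branches off the path are independent, and each $i(v)$ is dominated by $2+\mathrm{Poi}(2d+4)$. Since $|\ell_b-\ell_r|\to\infty$ in probability, each hub on the path avoids $Y$ with probability at most some $\eta_L\to0$. The expected number of paths from a hub through $j$ further hubs outside $Y$ is at most $((2d+4)\eta_L)^j$. This tends to $0$ as $j\to\infty$, proving the claim.

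For each $v\in F\cap Y$, delete from $I[F]$ the edges joining $v$ to non-leaves. What remains consists of stars and a subgraph of $I-Y$. Hence
$$x(I[F])\le\sum_{v\in F\cap Y}i(v)+o(n).$$
By (2) and Lemma 5, $Q(\pi)\le Q_0-|F\cap Y|+o(n)$. A near-optimal $\pi$ therefore has $|F\cap Y|=o(n)$. These vertices meet $o(n)$ edges, so $I[F]$ is shattered. Lemma 7(ii) concludes. ∎

## References

- [AS04] D. Aldous and J. M. Steele. The objective method: probabilistic combinatorial optimization and local weak convergence. In *Probability on Discrete Structures*, Springer, 2004.
- [BJR07] B. Bollobás, S. Janson and O. Riordan. The phase transition in inhomogeneous random graphs. *Random Structures & Algorithms*, 2007.
- [CK17] D. Cullina and N. Kiyavash. Exact alignment recovery for correlated Erdős–Rényi graphs. arXiv:1711.06783.
- [DD23] J. Ding and H. Du. Matching recovery threshold for correlated random graphs. *Annals of Statistics*, 2023.
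- [DDG22] J. Ding, H. Du and S. Gong. A polynomial-time approximation scheme for the maximal overlap of two independent Erdős–Rényi graphs. arXiv:2210.07823.
- [Du25] H. Du. Optimal recovery of correlated Erdős–Rényi graphs. arXiv:2502.12077.
- [For26] Maximum edge overlap of independent sparse random graphs via common spanning forests. arXiv:2612.40189.
- [GML21] L. Ganassali, L. Massoulié and M. Lelarge. Impossibility of partial recovery in the graph alignment problem. *COLT*, 2021. arXiv:2102.02685.
- [GML24] L. Ganassali, L. Massoulié and M. Lelarge. Correlation detection in trees for planted graph alignment. *Annals of Applied Probability*, 2024. Numbering as in arXiv:2107.07623.
- [JLR00] S. Janson, T. Łuczak and A. Ruciński. *Random Graphs*. Wiley, 2000.
- [Lel12] M. Lelarge. A new approach to the orientation of random hypergraphs. *SODA*, 2012. Numbering as in arXiv:1201.5335.
- [LLM13] M. Leconte, M. Lelarge and L. Massoulié. Convergence of multivariate belief propagation, with applications to cuckoo hashing and load balancing. *SODA*, 2013.
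- [Nis01] H. Nishimori. *Statistical Physics of Spin Glasses and Information Processing*. Oxford University Press, 2001.
- [Pit90] B. Pittel. On tree census and the giant component in sparse random graphs. *Random Structures & Algorithms*, 1990.
- [Vas26] L. Vassaux. Graph alignment in sparse inhomogeneous models via self-overlap. arXiv:2607.14948.
- [WXY22] Y. Wu, J. Xu and S. H. Yu. Settling the sharp reconstruction thresholds of random graph matching. *IEEE Transactions on Information Theory*, 2022.

## Appendix A. Proof of Lemma 5

We count edge orbits, as in [WXY22, DD23, Vas26]. In both models, $U$ is contained in $G(n,\Lambda/n)$ for some constant $\Lambda\ge1$. We may assume $e(U)\le\Lambda n$.

Suppose that the inequality fails by $\delta n$ for some $\pi$ and $S$. For $W\subseteq[n]\setminus F$, let $E(W)$ be the set of edges of $J$ with one endpoint in $W$ and the other in $W\cup F$. Choose $W$ to maximize $|E(W)|-|W|$. Put $m=|W|$ and $k=|E(W)|$, so that $k-m\ge\delta n$.

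By maximality, every $W'\subseteq W$ meets at least $|W'|$ edges of $E(W)$. Hall's theorem then assigns to each $v\in W$ a distinct incident edge $e_v\in E(W)$.

Split $E(W)$ into maximal runs $e,\pi e,\dots,\pi^{j-1}e$. There are three kinds.

- An *open* run is not a full orbit. Then $\pi^je$ is a further edge of $U$ outside $E(W)$, and distinct open runs give distinct further edges. Let $r_o$ be their number.
- An *antipodal* run is a full orbit of pairs of opposite points on an even cycle of $\pi$.
- A *closed* run is any other full orbit. Let $r_c$ be their number.

In a closed run of length $j$, the map $\pi^j$ fixes all endpoints. So $j\ge2$. Moreover, if the run contains $e_v$, then the cycle of $v$ lies in $W$ and has length at most $j$. Let $z$ be the number of cycles of $\pi$ inside $W$. Summing $1/j$ over the edges of closed runs gives
$$r_c\le z+\tfrac12(k-m).$$

We now count configurations with given $(m,k,z,r_o,r_c)$.

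- There are at most $4^n$ choices for $F$ and $W$.
- There are at most $2^nn^{m-z}$ choices for $\pi|_W$, since the image of one designated vertex per cycle is determined by the other images.
- There are at most $2^n$ choices for the antipodal runs.
- The other $r=r_o+r_c$ runs are determined by their first edges and their lengths. This gives at most $\binom{n^2}r2^k\le n^re^n2^k$ choices.

Each configuration requires $k+r_o$ specified edges of $U$. The expected number of configurations present is therefore at most
$$e^{O(n)}\,n^{m-z+r_c-k}\le e^{O(n)}\,n^{-\delta n/2}.$$
Summing over the polynomially many parameter values proves the inequality. The bound on $x(J)$ follows by maximizing over $S$. ∎

## Appendix B. Remaining proofs

### B.1 Proof of Lemma 6

Fix $\delta>0$ and $R$, and run the following procedure in both $X$ and $Y$. Keep the tree components with at most $R$ vertices. Elsewhere, make each vertex a center with probability $\delta$. Each non-center within distance $R$ of a center chooses as its parent a uniform neighbor that is closer to the set of centers.

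The result is a spanning forest of depth at most $R$. A vertex in a component larger than $R$ has at least $R$ vertices within distance $R$, so it is a root with probability at most $\delta+(1-\delta)^R$. Small components with cycles contain $o(n)$ vertices. The forest in $X$ thus has at most $t(X)+(\delta+(1-\delta)^R)n+o(n)$ trees.

The tree containing a vertex is determined by a bounded neighborhood and the random choices made there. So the frequency of each tree shape converges to the same limit in $X$ and in $Y$. These limits account for all vertices, since balls in the limit are finite. Pairing isomorphic trees matches all but $o(n)$ vertices. Let $R\to\infty$, and then $\delta\to0$. ∎

### B.2 Proof of Lemma 11

The root of a side tree has $\mathrm{Poi}(\mu_*)$ two-colored children. Its monochromatic children are unaffected by the conditioning. It is a blue trap if it has no $H$-child and some blue child is a leaf of $G$. This has probability $e^{-\mu_*-\nu}(1-\exp(-\nu e^{-\lambda}))$. Adding the red case and using $\mu_*+\nu\le\lambda$ gives the first bound.

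For the second, let $N$ be the size of the $I$-component of the root in the side tree. It is the total progeny of a $\mathrm{Poi}(\mu_*)$ branching process. So $y(\tau):=1-\mathbb Ee^{-\tau N}$ satisfies
$$\tau=-\log(1-y)-\mu_*y=(1-\mu_*)y+\tfrac12y^2+O(y^3).$$
For $\tau\le2\nu$, this gives $y(\tau)=\sqrt{\varepsilon^2+2\tau}-\varepsilon+o(\sqrt\nu)$.

The root is a blue trap if these $N$ vertices carry no red edge and at least one blue edge, and all their blue edges lead to finite $G$-subtrees. This has probability
$$\mathbb E\big[e^{-\nu N}(e^{-\nu c(\lambda)N}-e^{-\nu N})\big]=y(2\nu)-y\big(\nu+\nu c(\lambda)\big).$$
Here $c(\lambda)\to0$, because $\lambda\to1$. Adding the red case completes the proof. ∎

### B.3 Proof of Corollary 2

Let $\mathrm{KL}_j$ be the Kullback–Leibler divergence between correlated and independent pairs of $\mathrm{Poi}(\lambda)$ Galton–Watson trees of depth $j$. Theorems 1 and 2 of [GML24] state that if $\lambda>1$ and $\mathrm{KL}_j\to\infty$, their algorithm MPAlign achieves partial recovery in polynomial time.

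We check this condition by their method. Their Lemma 2.1 writes the likelihood ratio, for root degrees $d_1,d_2$, as a sum over partial matchings of the children. A matching of size $k$ contributes $e^{\lambda s}(s/\lambda)^k(1-s)^{d_1+d_2-2k}$ times the product of the likelihood ratios of the matched subtrees. Keeping only the true matching gives
$$\mathrm{KL}_j\ge\lambda s\,\mathrm{KL}_{j-1}+\lambda\Big[s\big(1+2\log s-\log(\lambda s)\big)+2(1-s)\log(1-s)\Big].$$
For $s\ge0.9$ and $1<\lambda s\le5/4$, the bracket is at least $0.710-0.224-0.461>0$. So $\mathrm{KL}_j\to\infty$. By Theorem 1, the corollary holds on the nonempty interval $1<\lambda s<1+\min\{1/4,\varepsilon_-(s)\}$. ∎
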